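# Which Terminal Costs Stabilize Receding Horizon Control? A Characterization at Regular Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonlinear receding horizon control with a compact convex input set and no terminal constraints. The optimal steady state is assumed to be interior, to have a controllable linearization, and to satisfy a twist condition. We prove that a terminal cost yields local exponential stability for all long horizons if and only if it lies above the negative required supply and stabilizes the linear quadratic approximation for all long horizons. No dissipativity is assumed. The second condition holds if the terminal weight lies strictly above the corresponding linear quadratic threshold. On that threshold, deciding it for rational data is equivalent to the Ultimate Positivity Problem for linear recurrences. Under strict pre-dissipativity and compact constraints we also find the exact growth rate of the worst-case stabilizing horizon as the terminal cost approaches the threshold.

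## I. Introduction

A receding horizon controller, or model predictive controller, plans over a finite horizon, applies the first planned input, and plans again from the next measured state [1], [2]. When the stage cost is an economic one, stability is usually derived from strict dissipativity. Together with terminal constraints, this property yields asymptotic stability of the optimal steady state [3], [4]. Without terminal conditions one obtains in general only practical stability [5], [6]. Zanon and Faulwasser linked the remaining offset to a wrong gradient of the terminal cost and proposed to correct it by a linear term [7], [8].

Zanon and Grüne [10] showed that the curvature of the terminal cost matters as well. They studied linear quadratic (LQ) problems which are strictly pre-dissipative, i.e., whose storage function may be unbounded from below [9]. For these problems every terminal weight strictly above the antistabilizing Riccati solution is stabilizing for long horizons. The case in which the two matrices touch was left without a general statement. In the companion paper [11] the same authors gave sufficient conditions for nonlinear problems. They also conjectured that a stabilizing terminal cost must dominate the negative of Willems' required supply [12].

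This paper addresses the question behind these results: exactly which terminal costs are stabilizing? We work at a *regular* steady state, by which we mean an interior optimal steady state with controllable linearization at which a twist condition holds. This condition is a nonlinear version of the one used in [10] to guarantee that the antistabilizing solution exists. Our main result is that a terminal cost $V^{\mathrm f}$ gives local exponential stability for all long horizons if and only if

1. $V^{\mathrm f}\ge-\lambda_{\mathrm r}$ on the whole state space, where $\lambda_{\mathrm r}$ is the required supply of the stage cost, and
2. the receding horizon law of the LQ approximation is stabilizing for all long horizons.

At regular steady states this proves the conjecture for asymptotic stability, provided that the required supply is taken without a strictness term. It also shows that no test based on derivatives at the steady state can be sufficient.

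We then analyze the second condition. It holds whenever the terminal weight is strictly above the LQ threshold, even without strict pre-dissipativity. Strict inequality is necessary under a spectral condition, but not in general. In fact, for rational data the possible sets of stabilizing horizons are exactly the finite intersections of positivity sets of linear recurrences. This makes the case left open in [10] equivalent to a long-standing decision problem [13]. Finally, for strictly pre-dissipative problems with compact constraints, a margin $\varepsilon$ in the first condition leads to a worst-case horizon asymptotic to $\ln(1/\varepsilon)/(2\ln(1/\rho))$. Here $\rho$ is the spectral radius of the stabilizing LQ regulator.

Section II states the problem, and Section III collects the tools for the main results of Section IV. Section V compares them with earlier work, Section VI works out two examples, and Section VII concludes.

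## II. Problem Statement

Let $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. We write $z=(x,u)$ and $\|u\|_R^2=u^\top Ru$, and we denote the spectral radius by $\operatorname{spr}$. The receding horizon optimal control problem is

$$
\begin{aligned}
V_N(x)=\min_{\mathbf u}\ &J_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(x_k,u_k)+V^{\mathrm f}(x_N)\\
\text{s.t. }\ &x_0=x,\quad x_{k+1}=f(x_k,u_k),\quad (x_k,u_k)\in\mathbb X\times\mathbb U,\quad 0\le k<N.
\end{aligned}\tag{1}
$$

The closed loop is $\hat x_{j+1}=f(\hat x_j,u_0^\star)$, where $\mathbf u^\star$ is a global minimizer of (1) for $x=\hat x_j$. The horizon $N$ does not change with $j$.

**Assumption II.1.** The functions $f$ and $\ell$ are $C^2$, and $V^{\mathrm f}$ is continuous and $C^2$ near $0$. The set $\mathbb X$ is closed, $\mathbb U$ is compact and convex, and both contain $0$ in their interior. The pair $(0,0)$ is a steady state which minimizes $\ell$ among all feasible steady states, and $\ell(0,0)=V^{\mathrm f}(0)=0$. The pair $A=f_x(0,0)$, $B=f_u(0,0)$ is controllable.

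Since $[I-A\ \ B]$ has full rank, there is a unique multiplier $\nu$ for which

$$\mathcal H(x,u):=\ell(x,u)+\nu^\top(x-f(x,u))$$

has zero gradient at the origin. The *LQ approximation* of (1) is the unconstrained problem with dynamics $(A,B)$, stage cost $z^\top Hz$ and terminal cost $x^\top P^{\mathrm f}x$, where

$$H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}=\tfrac12\nabla^2\mathcal H(0,0),\qquad P^{\mathrm f}=\tfrac12\nabla^2V^{\mathrm f}(0).$$

We denote its objective by $J_N^{\mathrm q}$. Its Riccati iteration starts from $P_0=P^{\mathrm f}$ and reads

$$K_N=(R+B^\top P_{N-1}B)^{-1}(S+B^\top P_{N-1}A),\qquad P_N=Q+A^\top P_{N-1}A-(S^\top+A^\top P_{N-1}B)K_N.$$

Its receding horizon closed-loop matrix is $A_N:=A-BK_N$.

**Assumption II.2 (Twist).** The matrices $f_x(0,u)$, $u\in\mathbb U$, and $R-SA^{-1}B$ are nonsingular. For each $u\in\mathbb U\setminus\{0\}$ there is $v\in\mathbb U$ with $\tau(u)^\top(v-u)<0$, where

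$$\tau(u):=\big(\nabla_u\mathcal H-f_u^\top f_x^{-\top}\nabla_x\mathcal H\big)(0,u).$$

**Remark II.3.** This assumption involves the data only at the state $x=0$. For an unconstrained LQ problem $\tau(u)=2(R-SA^{-1}B)^\top u$, so that it reduces to the nonsingularity condition of [10]. In general, if $f_x(0,u)$ is nonsingular, it is enough that $\tau(u)^\top u\ge c\|u\|^2$ for some $c>0$. This covers two common cases.

- Let $f=a(x)+Bu$ with $A$ nonsingular, and $\ell=q(x)+r(u)$ with $r$ strongly convex. Then $\tau(u)=\nabla r(u)-\nabla r(0)$.
- Let $f=x+hg(x,u)$ and $\ell=h\,l(x,u)$, with $(l-\nu^\top g)(0,\cdot)$ strongly convex and a small sampling time $h$. Then $\tau(u)^\top u\ge h(c-O(h))\|u\|^2$.

**Definition II.4.** The horizon $N$ is *stabilizing* if there are $C>0$ and $\sigma\in(0,1)$ such that all closed-loop solutions starting sufficiently close to $0$ exist for all $j$ and satisfy $\|\hat x_j\|\le C\sigma^j\|\hat x_0\|$. The terminal cost is *stabilizing* if all sufficiently large horizons are.

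The *required supply* $\lambda_{\mathrm r}(y)\in[-\infty,+\infty]$ is the infimum of $\sum_{k<N}\ell(x_k,u_k)$ over all $N\ge1$ and all feasible trajectories with $x_0=0$ and $x_N=y$. The central condition of this paper is

$$V^{\mathrm f}(y)\ge-\lambda_{\mathrm r}(y)\qquad\text{for all }y\in\mathbb R^n.\tag{2}$$

The next example shows what happens when it fails.

**Example II.5.** Let $f=x+u$, $\ell=x^2+u^2+x^3-(x+u)^3$, $V^{\mathrm f}=0$ and $\mathbb X=\mathbb U=[-1,1]$. The storage function $-x^3$ yields the rotated cost $x^2+u^2$, so the problem is strictly dissipative. The terminal gradient is correct, since $\nu=0$. The LQ approximation has $A=B=Q=R=1$ and $S=0$, and it is stabilizing for every $N\ge2$. Moreover, $\tau(u)=2u$.

However, the inputs $u_0=u_1=1/2$ steer $0$ to $1$ at cost $-1/4$, so (2) fails. Theorem IV.1 will show that for every $N\ge3$ the origin is not even an equilibrium of the closed loop. $\square$

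## III. Preliminary Results

### A. Leaving the Steady State

We first show that a trajectory which leaves the steady state can always be improved by leaving earlier. The idea is related to the corner-cutting arguments for twist maps in Aubry–Mather theory [14].

**Lemma III.1.** Let Assumptions II.1 and II.2 hold. Consider a feasible trajectory of length $N$ from $0$ to $y$ whose inputs are not all zero. Then there is a feasible trajectory of length $N+n$ from $0$ to $y$ with a strictly smaller sum of stage costs.

*Proof.* Both endpoints are fixed, so we may replace $\ell$ by $\mathcal H$. Let $u$ be the first nonzero input. It is applied at the state $0$. Take $v$ from Assumption II.2 and set $u(t)=u+t(v-u)\in\mathbb U$ for small $t\ge0$. The implicit function theorem gives a $C^1$ curve $\xi$ with $\xi(0)=0$ and $f(\xi(t),u(t))=f(0,u)$. Since $\dot\xi(0)=-f_x^{-1}f_u(v-u)$,

$$\mathcal H(\xi(t),u(t))=\mathcal H(0,u)+t\,\tau(u)^\top(v-u)+o(t).$$

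By controllability, $\xi(t)$ can be reached from $0$ in $n$ steps with states and inputs of size $O(t)$. These steps are feasible, and they cost $O(t^2)$ because $\nabla\mathcal H(0,0)=0$. Replace the step $(0,u)$ by these $n$ steps followed by $(\xi(t),u(t))$. For small $t>0$ the cost decreases. ∎

### B. The Required Supply of an LQ Problem

**Definition III.2.** An LQ problem is *regular* if $(A,B)$ is controllable, $A$ and $R-SA^{-1}B$ are nonsingular, and $J_N^{\mathrm q}(0,\mathbf u)\ge0$ for all $N$ and $\mathbf u$.

The next lemma belongs to classical Riccati theory [15], [16]. We include a proof, since we need it without any strictness assumption.

**Lemma III.3.** The required supply of a regular LQ problem is a quadratic form $-y^\top P_{\mathrm a}y$, with $P_{\mathrm a}\preceq P^{\mathrm f}$ and $R_{\mathrm a}:=R+B^\top P_{\mathrm a}B\succ0$. With $K_{\mathrm a}:=R_{\mathrm a}^{-1}(S+B^\top P_{\mathrm a}A)$ we have

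$$d(z):=z^\top Hz-x^\top P_{\mathrm a}x+(Ax+Bu)^\top P_{\mathrm a}(Ax+Bu)=\|u+K_{\mathrm a}x\|^2_{R_{\mathrm a}}.\tag{3}$$

Set $A_{\mathrm a}:=A-BK_{\mathrm a}$, $G:=BR_{\mathrm a}^{-1}B^\top$ and $\Gamma_N:=\sum_{k=0}^{N-1}A_{\mathrm a}^kG(A_{\mathrm a}^\top)^k$. Then $\Gamma_N^{-1}\to0$, and all eigenvalues of $A_{\mathrm a}$ have modulus at least one.

*Proof.* For $N\ge n$ the least cost of steering $0$ to $y$ in $N$ steps is at least $-y^\top P^{\mathrm f}y$. It is therefore finite, and it is a quadratic form $y^\top W_Ny$. Waiting at the origin is free, so $W_N$ decreases to a limit $-P_{\mathrm a}\succeq-P^{\mathrm f}$.

Take the infimum over $N$ in

$$y^\top W_{N+1}y=\inf\{x^\top W_Nx+z^\top Hz:\ Ax+Bu=y\}.$$

This shows that $d$ has infimum zero on each affine space $Ax+Bu=y$. Thus $d$ is positive semidefinite, these infima are attained, and the kernel of $d$ has dimension at least $n$.

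If $(0,u)$ is in the kernel, then $(S^\top+A^\top P_{\mathrm a}B)u=0$ and $R_{\mathrm a}u=0$. Eliminating $P_{\mathrm a}Bu$ gives $(R-SA^{-1}B)^\top u=0$, so $u=0$. Hence $R_{\mathrm a}\succ0$, and the kernel contains a pair $(x,u)$ for every $x$. Completing the square yields (3).

Summing (3) along trajectories from $0$ shows that $y^\top(W_N+P_{\mathrm a})y$ is the least input energy needed to reach $y$ with the system $(A_{\mathrm a},B)$. Therefore $\Gamma_N^{-1}=W_N+P_{\mathrm a}\to0$. An eigenvector $\zeta$ of $A_{\mathrm a}^\top$ with an eigenvalue inside the unit disc would keep $\zeta^*\Gamma_N\zeta$ bounded, so there is none. ∎

Let $\Delta_N:=P_N-P_{\mathrm a}$. By (3),

$$J_N^{\mathrm q}(x,\mathbf u)=x^\top P_{\mathrm a}x+\sum_{k=0}^{N-1}\|u_k+K_{\mathrm a}x_k\|_{R_{\mathrm a}}^2+x_N^\top\Delta_0x_N.\tag{4}$$

Hence $J_N^{\mathrm q}(0,\cdot)$ is positive definite, the Riccati iteration is well defined, and $\Delta_N\succeq0$. In the variables of (4) the iteration becomes

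$$A_N=(I+G\Delta_{N-1})^{-1}A_{\mathrm a},\qquad \Delta_N=A_{\mathrm a}^\top\Delta_{N-1}A_N.\tag{5}$$

With $M:=A_{\mathrm a}^{-1}$ this implies

$$A_N=A_{\mathrm a}-GM^\top\Delta_N,\qquad\text{and}\qquad \Delta_N^{-1}=M(\Delta_{N-1}^{-1}+G)M^\top\ \text{ if }\Delta_0\succ0.\tag{6}$$

### C. The Hyperbolic Case

We call a regular LQ problem *hyperbolic* if $A_{\mathrm a}$ has no eigenvalue on the unit circle. Then $P_{\mathrm a}$ is the antistabilizing solution of [10]. Quadratic strict $(x,u)$-pre-dissipativity implies hyperbolicity. Indeed, if $A_{\mathrm a}v=\mu v$ with $|\mu|=1$, then by (3) every quadratically rotated cost vanishes at $(v,-K_{\mathrm a}v)$.

In the hyperbolic case we may choose coordinates in which $\sum_{k\ge1}M^kG(M^\top)^k=I$ or, equivalently, $I+G=A_{\mathrm a}A_{\mathrm a}^\top$. In these *normalized* coordinates (6) reads

$$A_N=M^{-1}(I-\Delta_N)+M^\top\Delta_N,\qquad \Delta_N^{-1}-I=M^N(\Delta_0^{-1}-I)(M^\top)^N\ \text{ if }\Delta_0\succ0.\tag{7}$$

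The stabilizing Riccati solution corresponds to $\Delta=I$, and its closed-loop matrix is $M^\top$.

**Lemma III.4.** Consider a hyperbolic regular LQ problem in normalized coordinates. Let $\Pi_N$ be the orthogonal projector onto $\mathcal K_N:=M^N\ker\Delta_0$. Then $\Delta_N+\Pi_N\to I$.

*Proof.* Minimize (4) first for a fixed final state $A_{\mathrm a}^Nw$, and then over $w$. For $N\ge n$ this gives

$$x^\top\Delta_Nx=\min_w\ \|w-x\|^2_{\Xi_N}+\|A_{\mathrm a}^Nw\|^2_{\Delta_0},\qquad \Xi_N^{-1}=\sum_{k=1}^NM^kG(M^\top)^k\to I.$$

The second term vanishes on $\mathcal K_N$. It is at least $c\|M^N\|^{-2}\operatorname{dist}(w,\mathcal K_N)^2$ for some $c>0$, and $M^N\to0$. Hence $x^\top\Delta_Nx-\operatorname{dist}(x,\mathcal K_N)^2\to0$ uniformly for $\|x\|\le1$. ∎

## IV. Stabilizing Terminal Costs

We first characterize the stabilizing terminal costs of the nonlinear problem. We then study the LQ condition in this characterization, above the threshold $P_{\mathrm a}$ and on it. The last subsection treats the horizon length and the region of attraction.

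### A. The Required Supply Is the Threshold

**Theorem IV.1.** Let Assumptions II.1 and II.2 hold. Then $V^{\mathrm f}$ is stabilizing if and only if (2) holds and $A_N$ is Schur stable for all large $N$. More precisely:

(i) If (2) fails, then $V_{N_0}(0)<0$ for some $N_0$. For any such $N_0$, among any $n$ consecutive horizons larger than $N_0$ there is one for which every minimizer at $x=0$ satisfies $f(0,u_0^\star)\ne0$.

(ii) If (2) holds, then $\nabla V^{\mathrm f}(0)=-\nu$ and the LQ approximation is regular, so that $P^{\mathrm f}\succeq P_{\mathrm a}$. For every $N\ge1$, the horizon $N$ is stabilizing if and only if $A_N$ is Schur stable.

*Proof.* The equivalence follows from (i) and (ii).

(i) The existence of $N_0$ follows from the definition of $\lambda_{\mathrm r}$. Since waiting at the origin is free, $V_N(0)$ is nonincreasing in $N$. Thus $V_N(0)<0$ for $N\ge N_0$, and the corresponding minimizers are nonzero. Lemma III.1 gives $V_{N+n}(0)<V_N(0)$. Hence $V_k(0)<V_{k-1}(0)$ for some $k\in\{N+1,\dots,N+n\}$.

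Suppose that a minimizer for horizon $k$ satisfies $f(0,u_0^\star)=0$. Then $(0,u_0^\star)$ is a feasible steady state, so $\ell(0,u_0^\star)\ge0$. This gives $V_k(0)=\ell(0,u_0^\star)+V_{k-1}(0)\ge V_{k-1}(0)$, a contradiction.

(ii) For every feasible $\mathbf u\ne0$, Lemma III.1 and (2) yield

$$J_N(0,\mathbf u)>\lambda_{\mathrm r}(x_N)+V^{\mathrm f}(x_N)\ge0.$$

So $\mathbf u=0$ is the unique minimizer at $x=0$, for every $N$. Now write

$$J_N(x,\mathbf u)+\nu^\top x=\sum_{k=0}^{N-1}\mathcal H(x_k,u_k)+V^{\mathrm f}(x_N)+\nu^\top x_N.\tag{8}$$

For $N=n$ the derivative of $\mathbf u\mapsto x_N$ at the origin is onto, so stationarity gives $\nabla V^{\mathrm f}(0)=-\nu$. Thus $\mathcal H$ and $V^{\mathrm f}(y)+\nu^\top y$ both have zero gradient at the origin, and the second-order Taylor polynomial of (8) is $J_N^{\mathrm q}(x,\mathbf u)$. The second-order necessary condition gives $J_N^{\mathrm q}(0,\cdot)\ge0$ for all $N$. The LQ approximation is therefore regular, and by (4) the Hessian $\nabla^2_{\mathbf u}J_N(0,0)$ is positive definite.

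Fix $N$. For small $x$ the input $\mathbf u=0$ is feasible, and minimizers exist by compactness. As $x\to0$, every limit point of minimizers is feasible at $x=0$ and has cost at most $\lim J_N(x,0)=0$, so it equals $0$. For small $x$ all minimizers therefore leave the constraints inactive and solve $\nabla_{\mathbf u}J_N=0$ near the origin.

By the implicit function theorem the minimizer is then unique and $C^1$ in $x$, with $u_0^\star=-K_Nx+o(\|x\|)$. The closed-loop map is thus $C^1$ near its fixed point $0$, with Jacobian $A_N$. Such a fixed point is exponentially stable if and only if the Jacobian is Schur stable. ∎

**Remark IV.2.** Under (2), $\lambda_{\mathrm r}$ is finite on the states reachable from $0$, where it satisfies $\lambda_{\mathrm r}(f(x,u))\le\lambda_{\mathrm r}(x)+\ell(x,u)$ for feasible $(x,u)$. A non-strict dissipation inequality is thus a consequence of stability. For $V^{\mathrm f}=0$, condition (2) says that no trajectory starting at the steady state may have negative accumulated cost.

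### B. The Terminal Weight Lies Strictly Above the Threshold

For hyperbolic problems and $\Delta_0\succ0$, equation (7) shows that $A_N$ tends to a Schur stable matrix, as in [10]. If $A_{\mathrm a}$ has eigenvalues on the unit circle, there is no stabilizing Riccati solution to converge to. The following proof does not use convergence.

**Theorem IV.3.** For a regular LQ problem with $P^{\mathrm f}\succ P_{\mathrm a}$, the matrix $A_N$ is Schur stable for all large $N$. Consequently, under Assumptions II.1 and II.2, every terminal cost satisfying (2) and $P^{\mathrm f}\succ P_{\mathrm a}$ is stabilizing.

*Proof.* Let $Y_N:=\Delta_0^{-1}+\Gamma_N$. By (6), $\Delta_N^{-1}=M^NY_N(M^\top)^N$. By (5), $A_N=\Delta_{N-1}^{-1}M^\top\Delta_N$, which is similar to $A_{\mathrm a}Y_{N-1}Y_N^{-1}$. Moreover,

$$Y_{N-1}\preceq Y_N=A_{\mathrm a}Y_{N-1}A_{\mathrm a}^\top+D,\qquad D:=G+Y_0-A_{\mathrm a}Y_0A_{\mathrm a}^\top.$$

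Suppose that $A_N$ has an eigenvalue $\mu$ with $|\mu|\ge1$. Then there is a unit vector $\zeta\in\mathbb C^n$ with $Y_{N-1}A_{\mathrm a}^\top\zeta=\mu Y_N\zeta$. Put $e=A_{\mathrm a}^\top\zeta-\mu\zeta$ and $a=\zeta^*Y_N\zeta$. Expanding gives

$$e^*Y_{N-1}e=(a-\zeta^*D\zeta)-2|\mu|^2a+|\mu|^2\zeta^*Y_{N-1}\zeta,$$

and therefore

$$0\le e^*Y_{N-1}e+(|\mu|^2-1)\,a\le-\zeta^*D\zeta.\tag{9}$$

Assume that this happens for infinitely many $N$. The right-hand side of (9) is bounded, while the smallest eigenvalue of $Y_N$ tends to infinity by Lemma III.3. Hence $e\to0$ and $|\mu|\to1$.

A limit point $(\zeta,\mu)$ satisfies $A_{\mathrm a}^\top\zeta=\mu\zeta$ and $|\mu|=1$, so that $\zeta^*D\zeta=\zeta^*G\zeta$. By (9) this number is nonpositive, which forces $B^\top\zeta=0$. This contradicts controllability. ∎

### C. The Terminal Weight Touches the Threshold

It remains to treat a singular $\Delta_0\succeq0$. We start with two situations in which the strict inequality cannot be relaxed. Eigenvalues are counted with multiplicity.

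**Theorem IV.4.** Consider a hyperbolic regular LQ problem for which $P^{\mathrm f}-P_{\mathrm a}$ is singular.

(i) If the eigenvalues of $A_{\mathrm a}$ have pairwise distinct moduli, then $\liminf_N\operatorname{spr}A_N>1$.

(ii) If no three eigenvalues of $A_{\mathrm a}$ have the same modulus, then $\limsup_N\operatorname{spr}A_N\ge1$.

*Proof.* We use normalized coordinates. Along any subsequence on which $\mathcal K_N$ converges to a subspace $\mathcal K$ with projector $\Pi$, equation (7) and Lemma III.4 give

$$A_N\to\hat A:=M^{-1}\Pi+M^\top(I-\Pi).$$

Let $r_1>r_2>\cdots$ be the moduli of the eigenvalues of $M$, and let $\mathcal E_1,\mathcal E_2,\dots$ be the corresponding real spectral subspaces. Gaussian elimination yields $\mathcal K_0=\bigoplus_i\mathcal K^i$, where $\mathcal K^i\subseteq\mathcal E_i\oplus\mathcal E_{i+1}\oplus\cdots$ projects injectively into $\mathcal E_i$. Let $k_i=\dim\mathcal K^i$. Under $M^N$ the $\mathcal E_i$-component dominates uniformly on $\mathcal K^i$. Hence every limit $\mathcal K$ is a direct sum of $k_i$-dimensional subspaces of the $\mathcal E_i$.

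If $k_i=\dim\mathcal E_i$ for some $i$, then every $\hat A$ coincides with $M^{-1}$ on $\mathcal E_i$, so $\liminf\operatorname{spr}A_N\ge1/r_i>1$. Under the hypothesis of (i) such an index exists.

In the remaining case of (ii), each $i$ with $k_i>0$ has $k_i=1$ and $\dim\mathcal E_i=2$. Let $\mathcal E$ be the sum of these $\mathcal E_i$ and $\bar r$ the product of these $r_i$. Then $|\det M|_{\mathcal E}|=\bar r^2$.

Let $v_N$ be the factor by which $M^{-1}:\mathcal K_N\to\mathcal K_{N-1}$ multiplies volume. Hadamard's inequality, applied to $M^N$ on $\mathcal K_0$, gives $(v_1\cdots v_N)^{-1}\le CN^n\bar r^N$. We can therefore choose the subsequence so that $v_N\to v\ge1/\bar r$.

As a map from $M^{-1}\mathcal K\oplus(\mathcal E\ominus M^{-1}\mathcal K)$ to $\mathcal K\oplus(\mathcal E\ominus\mathcal K)$, the restriction $M|_{\mathcal E}$ is block triangular. In orthonormal bases its diagonal blocks satisfy $|\det M_{11}|=1/v$ and $|\det M_{22}|=v\bar r^2$. The subspace $\mathcal E^\perp$ is invariant under $\hat A$. The compression of $\hat A$ to $\mathcal E$, as a map in the opposite direction, is $\operatorname{diag}(M_{11}^{-1},M_{22}^\top)$. Its determinant has modulus $v^2\bar r^2\ge1$, so $\operatorname{spr}\hat A\ge1$. ∎

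Together with Theorem IV.1 and (7), this gives an explicit criterion.

**Corollary IV.5.** Let Assumptions II.1 and II.2 hold, and let the LQ approximation be quadratically strictly $(x,u)$-pre-dissipative. Suppose that no three eigenvalues of $A_{\mathrm a}$ have the same modulus. Then $V^{\mathrm f}$ is stabilizing with a rate $\sigma$ independent of $N$ if and only if

$$V^{\mathrm f}\ge-\lambda_{\mathrm r}\qquad\text{and}\qquad\tfrac12\nabla^2V^{\mathrm f}(0)\succ P_{\mathrm a}.$$

If the moduli are pairwise distinct, the equivalence also holds without the requirement on the rate.

The spectral hypothesis cannot be dropped.

**Example IV.6.** Let $x_{k+1}=2Cx_k+u_k$ in $\mathbb R^3$, where $C$ is a cyclic permutation matrix, and let $\ell=\|u\|^2$ and $P^{\mathrm f}=\operatorname{diag}(3,3,0)$. Then $P_{\mathrm a}=0$ and $G=I$. By (5), the Riccati iteration permutes the diagonal of $P^{\mathrm f}$ cyclically and does not converge. For every $N$ there is a direction in which the optimal prediction uses no control and grows like $2^k$. Nevertheless $A_N=2(I+P_{N-1})^{-1}C$ satisfies $A_N^3=\frac12I$. Every horizon is stabilizing, with the same rate. $\square$

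We now determine all sets of stabilizing horizons that occur for rational data. A *linear recurrence* is a sequence $s_N=p^\top T^Nq$ with rational vectors $p,q$ and a nonsingular rational matrix $T$. Its *positivity set* is $\{N\ge1:s_N>0\}$.

**Theorem IV.7.** A set of positive integers is the set of stabilizing horizons of a regular LQ problem with rational data if and only if it is a finite intersection of positivity sets. Both translations are computable. The LQ problem can be chosen strictly $(x,u)$-pre-dissipative, with $B=I$, $Q=0$, $S=0$, $R\succ0$, $P_{\mathrm a}=0$ and a singular $P^{\mathrm f}\succeq0$.

*Proof.* *Step 1: from LQ problems to recurrences.* Optimal trajectories satisfy $\pi_N=P^{\mathrm f}x_N$ and

$$x_{k+1}=Ax_k+Bu_k,\qquad \pi_k=Qx_k+S^\top u_k+A^\top\pi_{k+1},\qquad 0=Sx_k+Ru_k+B^\top\pi_{k+1}.$$

Since $A$ and $R-SA^{-1}B$ are nonsingular, these equations define a nonsingular rational matrix $\Sigma$ which maps $(x_{k+1},\pi_{k+1})$ to $(x_k,\pi_k)$. Let $X_N=[I\ \ 0]\,\Sigma^N[I\ \ P^{\mathrm f}]^\top$, so that $x_k=X_{N-k}x_N$. Every $x_0$ has an optimal trajectory. Hence $X_N$ is nonsingular and $A_N=X_{N-1}X_N^{-1}$.

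By the Schur–Cohn criterion, $A_N$ is Schur stable if and only if $n$ fixed integer polynomials in the coefficients of $\det(\mu X_N-X_{N-1})$ are positive. These are rational polynomials in the entries of $\Sigma^N$. Each is thus a linear recurrence, with $T$ a direct sum of Kronecker powers of $\Sigma$.

*Step 2: a base problem.* For the converse, direct sums of problems realize intersections, so we consider a single recurrence. After clearing denominators and replacing $s_N$ by $2s_N-1$, we may assume $|s_N|\ge1$ for all $N$. Scaling $p$ and $q$ by reciprocal factors, we may also assume $\|p\|\le1/4$. Choose an integer $\kappa\ge\max\{4\|T\|,\|T\|^2\}$ and set

$$M=\begin{bmatrix}\frac12&p^\top(T/\kappa-\frac12I)\\0&T/\kappa\end{bmatrix},\qquad w=\begin{bmatrix}p^\top q\\q\end{bmatrix}.$$

Then $\|M\|<1$ and $Me_1=\frac12e_1$, where $e_1$ is the first unit vector. Moreover,

$$e_1^\top M^Nw=\kappa^{-N}s_N,\qquad \|M^Nw\|^2\le C\kappa^{-N}.\tag{10}$$

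The base problem has $A=M^{-1}$, $B=I$, $Q=0$, $S=0$ and $R=(AA^\top-I)^{-1}\succ0$. It has $P_{\mathrm a}=0$ and is in normalized coordinates. The storage function $-\frac12\|x\|^2$ gives the positive definite rotated cost $\frac12\|u\|_R^2+\frac12\|u+GM^\top x\|^2_{R+I}$.

We use two terminal weights. The first is $P'=I-e_1e_1^\top$. It is a fixed point of the Riccati iteration, as one sees by taking $\Delta_0^{-1}=I+te_1e_1^\top$ in (7) and letting $t\to\infty$. Its closed-loop matrix is

$$A'=2e_1e_1^\top+M^\top(I-e_1e_1^\top)=\operatorname{diag}(2,\,T^\top/\kappa).$$

The second is $P''=(I+E_0)^{-1}$ with $E_0=\epsilon(e_1v^\top+ve_1^\top)$, where the vector $v$ and the small number $\epsilon>0$ are chosen below. Put $v_N=M^Nv$. By (7), its closed-loop matrices are

$$A_N''=M^\top+(M^{-1}-M^\top)E_N+O(\|E_N\|^2),\qquad E_N=\epsilon\,2^{-N}(e_1v_N^\top+v_Ne_1^\top).$$

*Step 3: coupling two copies.* Consider

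$$x^1_{k+1}=M^{-1}x_k^2+u_k^1,\qquad x^2_{k+1}=M^{-1}x_k^1+u_k^2,$$

with stage cost $\|u^1\|_R^2+\|u^2\|_R^2$ and $P^{\mathrm f}=\operatorname{diag}(P',P'')$. This problem has all the properties listed in the theorem. It splits into two copies of the base problem, one for each terminal weight. Its closed-loop matrix is block antidiagonal with blocks $A'$ and $A_N''$, in an order that depends on the parity of $N$. It is therefore Schur stable if and only if $A'A_N''$ is.

The matrix $A'M^\top$ has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $1/16$. Substitution shows that $e_1$ is a left eigenvector for the eigenvalue $1$, and that a right eigenvector $g$ is given by

$$g^\top=e_1^\top(I-\tfrac12M)(I-M^2)^{-1},\qquad g^\top e_1=1.$$

For small $\epsilon$ and all $N$, the matrix $A'A_N''$ thus has one real eigenvalue $\mu_N$ near $1$, while the others have modulus below $1/2$. First-order perturbation of a simple eigenvalue gives

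$$\mu_N=1+2e_1^\top(M^{-1}-\tfrac12I)E_Ng+O(\|E_N\|^2)=1+\epsilon\,2^{1-N}e_1^\top\varphi(M)v_N+O(\|E_N\|^2),$$

where

$$\varphi(t)=\frac32\,\frac{1-t/2}{1-t^2}+\frac1t-\frac12=\frac{(1-t/2)^2(1+2t)}{t(1-t^2)}.$$

The function $\varphi$ has no zero or pole on the spectrum of $M$, so we can choose $v=-\varphi(M)^{-1}w$. By (10),

$$\mu_N=1-\epsilon\,2^{1-N}\kappa^{-N}\big(s_N+O(\epsilon)\big),$$

uniformly in $N$. Since $|s_N|\ge1$, for a small rational $\epsilon$ the horizon $N$ is stabilizing exactly when $s_N>0$.

Finally, the perturbation bounds for $A'M^\top$ are semialgebraic statements about fixed rational matrices. Their constants, and hence $\epsilon$, can be computed by Tarski's decision procedure. ∎

For instance, the stabilizing horizons can be $\{N:\cos N\vartheta>0\}$ with $\cos\vartheta=3/5$, which is not an eventually periodic set.

The *Positivity Problem* asks whether a given linear recurrence is nonnegative for all $N$. The *Ultimate Positivity Problem* asks the same for all large $N$. For integer sequences $s_N\ge0$ is equivalent to $s_N+1>0$, so Theorem IV.7 has the following consequence.

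**Corollary IV.8.** For regular LQ problems with rational data, deciding whether the terminal cost is stabilizing is Turing equivalent to the Ultimate Positivity Problem. Deciding whether every horizon is stabilizing is Turing equivalent to the Positivity Problem. Both statements remain true if $P^{\mathrm f}-P_{\mathrm a}$ is required to be singular.

To our knowledge the decidability of both problems is open. Already for recurrences of order six it would imply major advances in Diophantine approximation [13].

### D. A Margin Yields a Logarithmic Horizon

The stability results so far are local. We now assume in addition that $\mathbb X$ is compact and that strict $(x,u)$-pre-dissipativity holds in the following sense. There are $c>0$ and a continuous function $\lambda$, of class $C^2$ near $0$ and with $\lambda(0)=0$, such that

$$L(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge c\|z\|^2\qquad\text{on }\mathbb X\times\mathbb U.\tag{11}$$

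Let $V$ be the infinite-horizon value function for $L$. Fix $r,b>0$ and let $\mathbb X_r=\{x:V(x)\le r\}$. For $\varepsilon\in(0,1)$, let $\mathcal F_\varepsilon$ be the set of terminal costs as in Assumption II.1 which satisfy

$$V^{\mathrm f}(y)+\lambda_{\mathrm r}(y)\ge\varepsilon\|y\|^2,\qquad |V^{\mathrm f}(y)+\lambda(y)|\le b\|y\|^2\qquad\text{on }f(\mathbb X\times\mathbb U).$$

Let $N^\star(\varepsilon)$ be the smallest horizon from which on, for every $V^{\mathrm f}\in\mathcal F_\varepsilon$, all horizons are stabilizing and all closed-loop solutions starting in $\mathbb X_r$ remain there and converge to $0$.

**Theorem IV.9.** Let Assumptions II.1 and II.2 and (11) hold, with $\mathbb X$ compact. Then $\rho:=\operatorname{spr}A_{\mathrm a}^{-1}\in(0,1)$, and for every $r>0$ and every sufficiently large $b$,

$$\lim_{\varepsilon\to0}\frac{N^\star(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{2\ln(1/\rho)}.$$

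*Proof.* By (11), $\nabla\lambda(0)=\nu$ and the LQ approximation is strictly $(x,u)$-pre-dissipative, so $\rho\in(0,1)$. Rotating the costs by $\lambda$ changes neither the minimizers nor $A_{\mathrm a}$, $\Delta_N$ and $A_N$. We thus work with the stage cost $L$, the terminal cost $\Phi=V^{\mathrm f}+\lambda$ and the required supply $W=\lambda_{\mathrm r}-\lambda\ge0$. In this proof $V_N$, $W_N$ and $P_{\mathrm a}$ refer to the rotated problem. The constants $C$ do not depend on $\varepsilon$, $N$ or $\Phi$.

*Step 1: basic estimates.* By controllability, $V\le C\|x\|^2$ and $W\le C\|x\|^2$ on a ball $\mathbb B\subseteq\mathbb X_r$ around $0$. Hence $c\|x\|^2\le V\le C\|x\|^2$ on $\mathbb X_r$. Infinite-horizon optimal trajectories exist by compactness, and by these bounds they decay exponentially. Using them as candidates in (1) gives, for some $\sigma\in(0,1)$,

$$V_N(x)\le V(x)+C\sigma^N\|x\|^2\quad\text{on }\mathbb X_r,\qquad\text{and}\qquad\sum_{k<N}L(z_k)\le C\tag{12}$$

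along every minimizer of (1) starting in $\mathbb X_r$. The second bound uses $\Phi\ge-C$.

We next show that

$$W(y)=-y^\top P_{\mathrm a}y+o(\|y\|^2).\tag{13}$$

We have $L(z)-x^\top P_{\mathrm a}x+f(z)^\top P_{\mathrm a}f(z)=d(z)+o(\|z\|^2)$, with $d\ge0$ from (3). A nearly optimal trajectory from $0$ to a small $y$ satisfies $\sum\|z_k\|^2\le C\|y\|^2$. Summation along it gives "$\ge$" in (13). For "$\le$", fix $N\ge n$ and correct the inputs that realize $y^\top W_Ny$ by $O(\|y\|^2)$, so that the nonlinear system reaches $y$. This gives $W(y)\le y^\top W_Ny+o(\|y\|^2)$, and $W_N\to-P_{\mathrm a}$.

*Step 2: the margin grows exponentially.* For feasible $z$ with $W(x)<\infty$, let $x^+=f(z)$ and

$$\delta(z):=W(x)+L(z)-W(x^+)\ge0.$$

With $\tilde u=u+K_{\mathrm a}x$, equations (3) and (13) give

$$\delta(z)=\|\tilde u\|^2_{R_{\mathrm a}}+o(\|z\|^2),\qquad x=Mx^+-MB\tilde u+o(\|z\|).$$

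In particular $\|\tilde u\|\le C\sqrt{\delta(z)}+o(1)\|x\|$ as $z\to0$. Fix $\theta\in(\rho,1)$ and a norm $|\cdot|$ in which $M$ has operator norm less than $\theta$. In a neighborhood of $z=0$ we obtain

$$|x|\le\theta|x^+|+C\sqrt{\delta(z)}.\tag{14}$$

Outside this neighborhood, (14) holds with $C$ in place of $\theta$. For $x^+\notin\mathbb B$ this follows from the boundedness of $\mathbb X$. For $x^+\in\mathbb B$ it follows from $c\|x\|^2\le L(z)\le\delta(z)+C\|x^+\|^2$.

By (12), a minimizer starting at $x\in\mathbb B$ spends at most $C$ steps outside the neighborhood. Iterating (14) and applying the Cauchy–Schwarz inequality yields

$$\|x\|^2\le C\Big(\theta^{2N}\|x_N\|^2+\sum_{k<N}\delta(z_k)\Big).$$

On the other hand,

$$V_N(x)+W(x)=\sum_{k<N}\delta(z_k)+(\Phi+W)(x_N)\ge\sum_{k<N}\delta(z_k)+\varepsilon\|x_N\|^2.$$

Let $N_\varepsilon=\lceil\ln(1/\varepsilon)/(2\ln(1/\theta))\rceil$. For $N\ge N_\varepsilon$ we have $\theta^{2N}\le\varepsilon$, so $V_N+W\ge\|x\|^2/C$ on $\mathbb B$. Hence there is $\eta\in(0,1)$, independent of $\varepsilon$ and $\Phi$, with

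$$V_N\ge-(1-\eta)W\quad\text{on }\mathbb B\qquad\text{for all }N\ge N_\varepsilon.\tag{15}$$

*Step 3: $V$ is a Lyapunov function.* Let $N\ge N_\varepsilon+2m$, with $m$ large and independent of $\varepsilon$. Consider a minimizer starting at $x\in\mathbb X_r$. By (12) there is $j\in\{m+1,\dots,2m\}$ with $x_j\in\mathbb B$. Put $\Lambda_j=\sum_{k<j}L(z_k)$. If $x\in\mathbb B$, then (12) and (15) give

$$C\|x\|^2\ge V_N(x)=\Lambda_j+V_{N-j}(x_j)\ge\Lambda_j-(1-\eta)\big(W(x)+\Lambda_j\big),$$

so $\Lambda_j\le C\|x\|^2$. If $x\notin\mathbb B$, this bound follows directly from (12).

Thus there is $i\in\{1,\dots,m\}$ with $\|x_i\|^2\le C\|x\|^2/m$, and $x_i\in\mathbb B$ for large $m$. Using (12) and (15) again,

$$L(z_0)+V(x_1)\le V_N(x)-V_{N-i}(x_i)+V(x_i)\le V(x)+C(\sigma^m+1/m)\|x\|^2.$$

For large $m$ this implies $V(x_1)\le V(x)-\frac c2\|x\|^2$. So $\mathbb X_r$ is invariant and the closed loop is exponentially stable on it. Therefore $N^\star(\varepsilon)\le N_\varepsilon+2m$. As $\theta>\rho$ was arbitrary, the upper bound follows.

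*Step 4: the lower bound.* Since $\|f(z)\|\le C\|z\|$, the cost of the last step alone gives $W(y)\ge c'\|y\|^2$ for some $c'>0$. Let $b\ge\|P_{\mathrm a}\|+2$ and $\varepsilon\le c'$. By (13) there is a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$, on whose support $|W(y)+y^\top P_{\mathrm a}y|\le\varepsilon\|y\|^2$. Then

$$\Phi(y)=\chi(y)\,y^\top(P_{\mathrm a}+2\varepsilon I)y$$

defines an element of $\mathcal F_\varepsilon$ with $\Delta_0=2\varepsilon I$.

By controllability, $\Delta_N$ is bounded uniformly in $N$ and $\varepsilon$, and by (6) so is $A_N$. Let $A_{\mathrm a}v=\mu v$ with $\|v\|=1$ and $|\mu|=1/\rho$. Choosing $u_k=-K_{\mathrm a}x_k$ in (4) shows $v^*\Delta_Nv\le2\varepsilon\rho^{-2N}$. By (6),

$$\|(A_N-\mu I)v\|\le C\sqrt\varepsilon\,\rho^{-N}.$$

If $N$ is stabilizing, then $A_N$ is Schur stable by Theorem IV.1, so $|\det(A_N-\mu I)|\ge(1/\rho-1)^n$. The smallest singular value of $A_N-\mu I$ is then at least $1/C$. This forces $N\ge\ln(1/\varepsilon)/(2\ln(1/\rho))-C$. ∎

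## V. Relation With Known Results

### A. The Conjecture on the Required Supply

In [11, Section III-C] the inequality $V^{\mathrm f}\ge-\lambda_{rs}$ is proposed as a necessary condition for asymptotic or practical stability. There $\lambda_{rs}$ is the required supply of $\ell-\alpha(\|x\|)$, with $\alpha$ the strictness term. Theorem IV.1(i) proves necessity for asymptotic stability, with $\alpha=0$, at regular steady states. Section VI shows that neither the choice $\alpha=0$ nor Assumption II.2 can be dropped. For practical stability the inequality is not necessary, since Example II.5 is practically stable by [6].

Sufficient conditions in terms of a strict storage function are given in [11, Theorem 3.5], and terminal costs based on forward and backward value functions are discussed in [17]. That a positive margin gives stability for long horizons is close to these results. The new part of Theorem IV.9 is the sharp horizon, and its Step 3 follows the usual pattern of [18]. A storage function that makes the rotated terminal cost nonnegative may be strict only to order $\varepsilon$. The constants in estimates such as [18], [19] can therefore be of order $1/\varepsilon$. The exact conditions in [20] concern recursive feasibility and cost descent, rather than stability itself.

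### B. Gradient Correction

The identity $\nabla V^{\mathrm f}(0)=-\nu$ of [7], [8] and the inequality $P^{\mathrm f}\succeq P_{\mathrm a}$ related to [10] are the first- and second-order consequences of (2). Example II.5 shows that strict dissipativity, a correct gradient and a stabilizing LQ approximation do not together imply asymptotic stability when (1) is solved to global optimality. At a regular steady state, (2) is exactly the missing condition.

### C. Riccati Iterations and Decidability

Criteria for the convergence of Riccati solutions are classical [21]. The oscillating solutions behind Section IV-C correspond to the invariant tori described by Shayman in continuous time [22]. Our results concern the stability of the frozen gains, which can hold without convergence. That this stability need not be monotone in the horizon is known from [23], and the Gramian representation in Theorem IV.3 is in the spirit of Kleinman's [24]. Löfberg recently proved that global stability of constrained linear MPC with a given horizon is undecidable [25]. Corollary IV.8 concerns unconstrained problems, where each single horizon is an eigenvalue test and the difficulty lies in quantifying over horizons.

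## VI. Examples

We first revisit the running example of [10], with $f=2x+u$, $\ell=u^2$ and $V^{\mathrm f}=\varepsilon x^2$, $\varepsilon>0$. We take $\mathbb X=[-1,1]$ and $\mathbb U=[-2,2]$. All costs are nonnegative, so (2) holds. We have $P_{\mathrm a}=0$ and $\rho=1/2$, and (5) and (6) give

$$P_N^{-1}=\tfrac13+4^{-N}\big(\tfrac1\varepsilon-\tfrac13\big),\qquad A_N=\frac2{1+P_{N-1}}.$$

By Theorem IV.1, the horizon $N$ is stabilizing for the constrained problem if and only if $4^{N-1}>(3/\varepsilon-1)/2$. For $\varepsilon=10^{-4}$ this means $N\ge8$, the value computed in [10] for the unconstrained law. The horizon grows like $\ln(1/\varepsilon)/\ln4$, in agreement with Theorem IV.9.

For a fixed strictness term $\alpha$, the required supply of [11] satisfies $\lambda_{rs}(1)\le-\alpha(1/2)<0$. Hence $V^{\mathrm f}\ge-\lambda_{rs}$ fails for small $\varepsilon$, although $V^{\mathrm f}$ is stabilizing.

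Next, let $f=x+u$, $\ell=x^2+(x+u)^2$, $V^{\mathrm f}(x)=-x$ and $\mathbb X=\mathbb U=[-1,1]$. Here $R-SA^{-1}B=0$, so Assumption II.2 fails and there is no antistabilizing solution. The objective is

$$J_N=x_0^2+2\sum_{k=1}^{N-1}x_k^2+x_N^2-x_N.$$

For $N\ge2$ it is minimized by $x_1=\dots=x_{N-1}=0$ and $x_N=1/2$. The closed loop reaches the origin in one step, although $V^{\mathrm f}(1/2)+\lambda_{\mathrm r}(1/2)=-1/4$. Leaving the steady state earlier brings no gain here, so the violation of (2) never affects the first input.

## VII. Conclusions

At a regular steady state, a terminal cost is locally exponentially stabilizing for all long horizons exactly when it dominates the negative required supply and stabilizes the LQ approximation for all long horizons. The second condition is automatic strictly above the Riccati threshold. On the threshold, deciding it for rational data is equivalent to Ultimate Positivity. Under strict pre-dissipativity and compact constraints, a positive margin gives stability on any prescribed sublevel set of the value function, with a horizon logarithmic in the inverse margin. Steady states with active constraints, and the size of the region of attraction when the margin is zero, are not covered by these results.

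## References

Statements from [10] and [11] are quoted from their arXiv versions.

[1] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

[2] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control*, 2nd ed. Springer, 2017.

[3] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Autom. Control*, vol. 56, pp. 703–707, 2011.

[4] R. Amrit, J. B. Rawlings, and D. Angeli, "Economic optimization using model predictive control with a terminal cost," *Annu. Rev. Control*, vol. 35, pp. 178–186, 2011.

[5] L. Grüne, "Economic receding horizon control without terminal constraints," *Automatica*, vol. 49, pp. 725–734, 2013.

[6] L. Grüne and M. Stieler, "Asymptotic stability and transient optimality of economic MPC without terminal conditions," *J. Process Control*, vol. 24, pp. 1187–1196, 2014.

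[7] M. Zanon and T. Faulwasser, "Economic MPC without terminal constraints: Gradient-correcting end penalties enforce asymptotic stability," *J. Process Control*, vol. 63, pp. 1–14, 2018.

[8] T. Faulwasser and M. Zanon, "Asymptotic stability of economic NMPC: The importance of adjoints," in *Proc. IFAC Conf. Nonlinear Model Predictive Control*, 2018. See also arXiv:2007.14306.

[9] L. Grüne and R. Guglielmi, "Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems," *SIAM J. Control Optim.*, vol. 56, pp. 1282–1302, 2018.

[10] M. Zanon and L. Grüne, "Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs," *Automatica*, vol. 187, 112871, 2026. arXiv:2501.03691.

[11] L. Grüne and M. Zanon, "Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs," *Automatica*, vol. 187, 112870, 2026. arXiv:2412.13538.

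[12] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[13] J. Ouaknine and J. Worrell, "Positivity problems for low-order linear recurrence sequences," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2014, pp. 366–379.

[14] V. Bangert, "Mather sets for twist maps and geodesics on tori," *Dynamics Reported*, vol. 1, pp. 1–56, 1988.

[15] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, pp. 621–634, 1971.

[16] A. C. M. Ran and H. L. Trentelman, "Linear quadratic problems with indefinite cost for discrete time systems," *SIAM J. Matrix Anal. Appl.*, vol. 14, pp. 776–797, 1993.

[17] M. Zanon, "Rethinking strict dissipativity for economic MPC," preprint, 2026.

[18] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, pp. 546–558, 2005.

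[19] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021.

[20] A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.

[21] F. M. Callier and J. L. Willems, "Criterion for the convergence of the solution of the Riccati differential equation," *IEEE Trans. Autom. Control*, vol. 26, pp. 1232–1242, 1981.

[22] M. A. Shayman, "Phase portrait of the matrix Riccati equation," *SIAM J. Control Optim.*, vol. 24, pp. 1–65, 1986.

[23] R. R. Bitmead, M. Gevers, I. R. Petersen, and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples," *Systems Control Lett.*, vol. 5, pp. 309–315, 1985.

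[24] D. L. Kleinman, "Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation," *IEEE Trans. Autom. Control*, vol. 19, pp. 252–254, 1974.

[25] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.
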